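# Cutoff Frequency and Dead Time in Outlet Pressure Regulation for Nonlinear Gas Pipeline Flow at Low Mach Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well the outlet pressure of a gas pipeline can be regulated from the inlet when friction is not linearized. The model is the semilinear isothermal Euler system with Darcy–Weisbach friction. All results are asymptotic: the relative size $\eta$ of the outlet flow variation tends to zero, and the nominal Mach number $\varepsilon$ satisfies $\varepsilon\log(1/\eta)\to0$. We find an explicit cutoff frequency proportional to $\log^2(1/\eta)$. A periodic demand with finitely many harmonics can be compensated exactly if all of them lie below the cutoff by a fixed factor. If one lies above it by a fixed factor, no uniformly subsonic flow achieves even asymptotic regulation, however large the inlet pressure. For flows in any fixed envelope of positive densities and fluxes, we also compute the smallest achievable error. For a periodic demand, it is given by a problem of best uniform trigonometric approximation. For an unannounced demand with a mild ramp limit, it is an explicit multiple of $\eta/\sqrt{\log(1/\eta)}$, and we find the advance notice at which this term disappears.

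## I. Introduction

Gas pipelines must hold their delivery pressure while consumption varies, and the compressor that does so is often far upstream. Friction weakens the compressor's action along the pipe. An operator therefore needs to know which load variations can be compensated, how large an error the others leave, and how early they should be announced.

Rathnayake, Zlotnik, Tokareva, and Diagne [1] study this problem for the linearized flow, using the backstepping design of [2]. They regulate the outlet pressure exactly against periodic loads of any frequency, and they bound the error caused by an uncertain load. Nonlinear hyperbolic systems have been treated by predictive feedback [3], [4], feedforward control [5], and nodal profile control [6]. The guarantees there are local, or need hypotheses such as globally Lipschitz source terms. For the semilinear gas model, constrained controllability is studied in [7] and periodic trajectories in [8]. For the linear heat equation, outputs can be planned by flatness [9], the cost of approximate tracking is bounded in [10], and the trackable outputs are characterized in [11]. These works do not locate the point at which regulation of the nonlinear pipeline becomes impossible.

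In this paper, we locate that point and compute the best performance beyond it. Let $\Lambda=\log(1/\eta)$, let $R$ be the nominal ratio of inlet to outlet pressure, and let $b=\frac23(R^{3/2}-1)$. As $\eta\to0$ with $\varepsilon\Lambda\to0$, we prove the following in the units of Section II.

1. **Cutoff (Theorem 1).** A periodic demand with finitely many harmonics can be compensated when its highest frequency is below $\Lambda^2/b^2$ by a fixed factor, and cannot when it is above by a fixed factor. The impossibility holds for every flow whose Mach number stays below a fixed number less than one. The inlet pressure is unconstrained and the flow may reverse.
2. **Best periodic error (Theorem 2).** In a fixed envelope of forward flows, the smallest error is determined by the best uniform approximation of the half-order integral of the demand by the harmonics below the cutoff. For a sinusoid above the cutoff, no control improves on a constant inlet pressure to leading order.
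3. **Dead time (Theorem 3).** In such an envelope, the smallest worst-case error for a ramp-limited demand known a time $\nu/\Lambda$ in advance is $\big(\sqrt{(8/\pi)(2b^2/\pi-\nu)_+}+o(1)\big)\eta/\sqrt\Lambda$.

The cutoff is easy to guess, since a small signal of frequency $\omega$ is attenuated by about $e^{-b\sqrt\omega}$. The difficulty is that large inlet signals change the friction and mix frequencies. We show that these effects cannot be exploited.

We use integration in the space variable as in [6], [9], exponentially weighted Fourier norms as in [12], and the localized Wiener algebras of [13]. We also adapt Moser's logarithmic estimate [14], Saint-Venant decay estimates [15], and the Poisson integral method for performance limits [16].

## II. Preliminaries

We use the nonlinear model of [1]. The density $\rho$ and mass flux $\varphi$ in a level pipe $0<x<\ell$ satisfy
$$\rho_t+\varphi_x=0,\qquad \varphi_t+\sigma^2\rho_x=-\frac{\lambda}{2D}\frac{\varphi|\varphi|}{\rho}.$$
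Here $\sigma$ is the sound speed, $\lambda$ the friction factor, and $D$ the diameter. The pressure is $\sigma^2\rho$. The inlet density is the control, and the consumer sets the outlet flux.

### A. Scaling and Equilibrium

Let $\rho_{\rm L}$ be the outlet setpoint and $\varphi_{\rm L}>0$ the nominal flux. We use them as units of density and flux. The unit of length is $X_0=2D\sigma^2\rho_{\rm L}^2/(\lambda\varphi_{\rm L}^2)$, and the unit of time is $X_0\rho_{\rm L}/\varphi_{\rm L}$. Let $y\in[0,L]$ be the distance **from the outlet**, and let $\varepsilon=\varphi_{\rm L}/(\sigma\rho_{\rm L})$. With $q$ the scaled flux, we obtain
$$\rho_t=q_y,\qquad \varepsilon^2q_t-\rho_y=-\frac{q|q|}{\rho},\qquad q(t,0)=1+d(t),\qquad \rho(t,L)=U(t).\tag{1}$$
The equilibrium is $q=1$, $\rho=r(y):=\sqrt{1+2y}$. We set $R=r(L)$ and
$$b(y)=\int_0^y r^{-1/2},\qquad b=b(L)=\tfrac23(R^{3/2}-1).$$

**Assumption 1.** *The length $L$ is fixed. The parameters $\eta,\varepsilon>0$ run through a sequence with $\eta\to0$ and $\varepsilon\Lambda\to0$, where $\Lambda=\log(1/\eta)$.*

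Thus the demand variation is not exponentially small in $1/\varepsilon$. All statements hold far enough along the sequence. The constants $c,C>0$ do not depend on $\eta$, $\varepsilon$, or the solution.

### B. Deviation Variables

Let $w=(u,v)=(\rho-r,q-1)$. Then (1) is the case $f=0$ of
$$\mathcal Lw=N(w)+f,\qquad \mathcal Lw:=\Big(u_t-v_y,\ \varepsilon^2v_t-u_y+\frac{2v}{r}-\frac{u}{r^2}\Big).\tag{2}$$
The first component of $N$ is zero. Near $w=0$, the second is a convergent power series with no constant or linear term.

A *solution* is a continuous distributional solution on $\mathbb R\times[0,L]$ with $\rho>0$. Energy identities for such solutions are justified by mollifying in $t$. We write $|w|_\tau$ for the norm in $L^2((\tau,\tau+1)\times(0,L))$.

### C. Problem Formulation

A *flow* is a solution of (1) that is at equilibrium for $t\le0$. By the method of characteristics, $U$ and $d$ up to time $t$ determine it up to time $t$. Its *ultimate error* is $\limsup_{t\to\infty}|u(t,0)|$.

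A solution is *admissible* if it stays in the envelope
$$\rho_{\min}\le\rho\le\rho_{\max},\qquad q_{\min}\le q\le q_{\max}.$$
The bounds are fixed but arbitrary, subject to $0<\rho_{\min}<1<R<\rho_{\max}$ and $0<q_{\min}<1<q_{\max}$.

Our goals are to decide when some flow has zero ultimate error, and to minimize the ultimate error over admissible flows.

## III. Decomposition of the Outlet Density

### A. Estimates for Large Solutions

**Lemma 1.** *Suppose $u_t=v_y$ and $\varepsilon^2v_t-u_y=F$, with $u,v,F$ continuous and bounded by $B$. Then*
$$|u(t,y)-u(t',y')|\le CB\big(|y-y'|+|t-t'|^{1/2}+\varepsilon\big).$$

**Proof.** We have $(\varepsilon\partial_t\mp\partial_y)(u\pm\varepsilon v)=\pm F$. Joining $(t,y)$ to $(t,y')$ by one characteristic of each family proves the case $t=t'$. The average of $u$ over an interval of length $\delta$ has time derivative at most $2B/\delta$. Take $\delta=|t-t'|^{1/2}$ if this is at most $L$, and use $|u|\le B$ otherwise. $\square$

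**Lemma 2.** *Let $I\subset(0,L)$ be a compact interval. For admissible solutions of (1) and $0<\delta\le1$,*
$$\|w-w(\cdot-\delta,\cdot)\|_{L^2((\tau,\tau+1)\times I)}\le C(\delta+e^{-c/\varepsilon}).$$

**Proof.** Let $(P,Q)$ be the difference and $M=\int_{t-\delta}^tq$. Then $M_t=Q$, $M_y=P$, and $|M|\le C\delta$. Moreover,
$$P_t=Q_y,\qquad \varepsilon^2Q_t-P_y+\beta Q=\beta_1P,\tag{3}$$
with $c\le\beta\le C$ and $|\beta_1|\le C$. It follows that
$$\tfrac12(P^2+\varepsilon^2Q^2)_t-(PQ)_y+\beta Q^2=\beta_1PQ,$$
$$(MP)_y-\varepsilon^2(MQ)_t=P^2-\varepsilon^2Q^2+M(\beta Q-\beta_1P).$$
Choose an open interval $J$ with $I\subset J\Subset(0,L)$ and midpoint $y_0$. For a small $c_1>0$, put
$$k(y)=\min\Big\{\frac4{\operatorname{dist}(y,J^c)},\frac{c_1}\varepsilon\Big\},\qquad \phi(y)=\exp\Big(-\Big|\int_{y_0}^yk\Big|\Big).$$
Then $k\ge c$, $|k'|\le k^2$, and $k^4\phi\le C$. Also $\phi\ge c$ on $I$, and $\phi\le e^{-c/\varepsilon}$ at $y=0,L$.

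Write $[G]=\iint e^{-|t-\tau|}\phi\,G$. We apply $[\,\cdot\,]$ to the first identity and to $k^2$ times the second, and integrate by parts:
$$[Q^2]\le C_1[k^2P^2]+Ce^{-c/\varepsilon},$$
$$[k^2P^2]\le c_1^2[Q^2]+C\delta\,[Q^2+k^2P^2]^{1/2}+Ce^{-c/\varepsilon}.$$
The constant $C_1$ does not depend on $c_1$. Choosing $C_1c_1^2\le\frac12$ proves the claim. $\square$

**Lemma 3.** *If an admissible solution of (1) satisfies $|w(t,0)|\le C\eta$ for $t\ge T$, then*
$$\sup_{t\ge T+2,\ y}|u|+\sup_{\tau\ge T+2}|w|_\tau=o(1),$$
*uniformly over such solutions.*

**Proof.** Take any sequence of such solutions and times $\tau\ge T+2$, and translate $\tau$ to $0$. By Lemma 1, a subsequence of the densities converges uniformly on $[-2,2]\times[0,L]$. By Lemma 2, the averages of $q$ over time intervals of length $\varepsilon$ are bounded in $H^1_{\rm loc}$ and differ from $q$ by $O(\varepsilon)$ in $L^2_{\rm loc}$. Since $q$ is bounded, a further subsequence converges in $L^2$.

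The limit satisfies $\rho_t=q_y$ and $\rho_y=q^2/\rho$, with outlet density and flux equal to one. These equations therefore remain valid when we extend it by $(r,1)$ to $-\frac14<y<0$.

Define $M$ by $M_t=q$ and $M_y=\rho$. Then $M\in W^{2,1}_\infty$ solves $M_t=(M_yM_{yy})^{1/2}$, and $M_y,M_{yy}$ lie between positive constants. Its difference quotients are bounded strong solutions of linear uniformly parabolic equations with bounded coefficients. The Krylov–Safonov estimate makes $q$ and $\rho$ Hölder continuous, and the interior Schauder estimates then make $M$ smooth [17].

For a suitable constant of integration, $M-t-\int_0^yr$ vanishes for $y<0$ and solves a linear parabolic equation with smooth coefficients. A solution of such an equation in a rectangle that vanishes on an open set vanishes at all points of the rectangle with the same times [18]. Hence the limit is $(r,1)$. $\square$

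**Lemma 4.** *There is $\delta_0>0$ with the following property. Let $w,\tilde w$ be admissible solutions of (2) with sources $f,\tilde f$. Suppose that, for $t\ge T$, they have the same $v(t,0)$ and $u(t,L)$, and $|u|+|\tilde w|\le\delta_0$. Then, for $\tau\ge T+1$,*
$$\|(u-\tilde u)(\cdot,0)\|_{L^2(\tau,\tau+1)}\le Ce^{-c(\tau-T)}+C\sup_{\tau'\ge T}|f-\tilde f|_{\tau'}.$$
*If instead the hypotheses and $f=\tilde f$ hold for $t\le T$, then $w=\tilde w$ for $t\le T$. Both statements also hold with $N$ replaced by $0$.*

**Proof.** The difference $(P,Q)$ solves (3) with the added source $f-\tilde f$. Here $\beta=(q+\tilde q)/\rho$ and $\beta_1=\tilde q^2/(\rho\tilde\rho)=r^{-2}+O(\delta_0)$. In the linear case, $\beta=2/r$ and $\beta_1=r^{-2}$.

Let $M=\int_0^yP$. We use $P_y+P/r^2=(rP)_y/r$ and $Q(t,0)=P(t,L)=0$ to obtain
$$\frac{d}{dt}\,\frac12\int r(P^2+\varepsilon^2Q^2)=-\int r\beta Q^2+O(\mathcal R),$$
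$$\frac{d}{dt}\,\varepsilon^2\!\int rQM=-\int rP^2+O\big(\|P\|\|Q\|+\varepsilon^2\|Q\|^2+\mathcal R\big).$$
The norms are those of $L^2(0,L)$, and $\mathcal R=\delta_0\|(P,Q)\|^2+\|f-\tilde f\|\|(P,Q)\|$.

Let $\mathcal E$ be the first functional plus a small multiple of the second. Then $\mathcal E\asymp\|P\|^2+\varepsilon^2\|Q\|^2$, and for small $\delta_0$,
$$\mathcal E'\le-c\|(P,Q)\|^2+C\|f-\tilde f\|^2.$$
Integration from $-\infty$ gives the uniqueness statement. Integration from $T$ gives the stated bound for $|(P,Q)|_\tau$. To pass to the outlet trace, we integrate
$$\tfrac12(P^2+\varepsilon^2Q^2)_y-\varepsilon^2(PQ)_t=O(P^2+Q^2+|f-\tilde f|^2)$$
against a cutoff that vanishes at $y=L$. $\square$

### B. Frequency-Weighted Norms

Fix a Schwartz function $g\ge0$ with $\int g^2=1$ and Fourier transform supported in $[-1,1]$. Put $g_\tau=g(\cdot-\tau)$ and
$$Vf(\tau,\omega)=\int f(t)g_\tau(t)e^{-i\omega t}dt.$$
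Given $K\in(0,\infty]$ and a bounded function $a(y)\ge0$, define
$$\mu(\omega)=\min(|\omega|,K\Lambda^2)^{1/2},\qquad W=e^{a(y)\mu(\omega)},\qquad \|f\|_a=\sup_\tau\int\sup_y W|Vf|\,d\omega.$$
For functions of $t$ alone, $a$ is a constant. The bounded continuous functions with finite norm form a Banach space, and
$$\sup|f|\le C\|f\|_0,\qquad \|f_1f_2\|_a\le C\|f_1\|_a\|f_2\|_a.\tag{4}$$
The first bound is Fourier inversion. For the second, write
$$g_\tau f_1f_2=\iint(g_\tau g_{\tau_1}g_{\tau_2})(g_{\tau_1}f_1)(g_{\tau_2}f_2)\,d\tau_1d\tau_2.$$
The first factor has spectrum in $[-3,3]$ and decays rapidly in $\tau-\tau_1$ and $\tau-\tau_2$. Since $\mu$ is subadditive, Young's inequality gives (4). For small norms, we deduce
$$\|N(w_1)-N(w_2)\|_a\le C(\|w_1\|_a+\|w_2\|_a)\|w_1-w_2\|_a.\tag{5}$$

Let $\mathsf m$ be a smooth Fourier multiplier in $t$, possibly operator-valued. Suppose that $\mathsf m^*(\omega)$ bounds $\mathsf m,\mathsf m',\mathsf m''$ on $[\omega-1,\omega+1]$. We insert $f=\frac1{2\pi}\iint Vf(\tau',\omega')g_{\tau'}e^{i\omega't}\,d\tau'd\omega'$ and integrate by parts twice in frequency. This gives
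$$|V(\mathsf mf)(\tau,\omega)|\le C\mathsf m^*(\omega)\iint_{|\omega'-\omega|\le2}\frac{|Vf(\tau',\omega')|}{(1+|\tau-\tau'|)^2}\,d\tau'd\omega'.\tag{6}$$
Weights at nearby frequencies are comparable. By (6) and Cauchy's estimate, bounds for a holomorphic symbol in a strip therefore transfer to the norms $\|\cdot\|_a$.

For functions of $t$ and $\omega_0\ge1$, we also have
$$|Vf(\tau,\omega)|\le Ce^{-a\mu(\omega)}\|f\|_a,\qquad \int_{|\omega|>\omega_0}|Vf|\,d\omega\le C\omega_0^{-1/2}\|f\|_{W^{1,\infty}}.\tag{7}$$
These follow from (6) with $\mathsf m=1$ and from Plancherel's theorem, respectively.

Finally, fix a nondecreasing function $\chi$ of Gevrey order $3/2$, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. It satisfies $|V\chi(\tau,\omega)|\le Ce^{-c|\omega|^{2/3}}$.

### C. The Linear System in the Frequency Domain

Replacing $\partial_t$ by $s$ in $\mathcal Lw=f$ gives
$$su-v'=f_1,\qquad (\varepsilon^2s+2/r)v-u'-u/r^2=f_2.\tag{8}$$

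**Lemma 5.** *For a small $c_0>0$, let $\Sigma=\{|\operatorname{Re}s|<c_0\}\cup\{|\arg s|<3\pi/4,\ |s|<8/\varepsilon\}$.*

*(a) For $s\in\Sigma$, problem (8) with $v(0)=d$ and $u(L)=0$ has a unique solution, holomorphic in $s$. If $f=0$, then $u(0)=-S(s)d$, where*
$$S(s)=S_0(s)+O\big((1+|s|)^{-1}+\varepsilon\big),\qquad S_0(s):=\sqrt{2/(s+1)}.\tag{9}$$

*(b) Let $|\operatorname{Re}s|<c_0$ and $\omega=\operatorname{Im}s$. If $K<\infty$ and $|a'|\le\theta r^{-1/2}$ with $\theta<1$, this solution satisfies*
$$\|Ww\|_{L^\infty}\le CW(0)|d|+C\min\big\{\|Wf\|_{L^\infty},\ (1+|\omega|)^{1/4}\|Wf\|_{L^2}\big\}.$$

*(c) In the same strip, if $K=\infty$ and $a=\theta(b-b(y))$ with $\theta>1$, every solution of (8) satisfies*
$$\|Ww\|_{L^\infty}\le C(1+|\omega|)^{1/2}W(0)|w(0)|+C\|Wf\|_{L^\infty}.$$

**Proof.** At $\varepsilon=0$, the homogeneous problem for $p=ru$ is $p''=2sp/r$ with $p'(0)=p(L)=0$. Its eigenvalues are real and negative, and we choose $c_0<\frac12$ so that they lie below $-2c_0$. For bounded $s$, all claims then follow by continuous dependence on $(s,\varepsilon)$.

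For large $s\in\Sigma$, put $Z=(\varepsilon^2+2/(rs))^{1/2}$, $\gamma=sZ$, and $\kappa=(\varepsilon^2+1/|s|)^{-1/2}$. On the imaginary axis, $\operatorname{Re}\gamma>0$ and
$$(\operatorname{Re}\gamma)^2=\frac{2r^{-2}}{\varepsilon^2+\sqrt{\varepsilon^4+4/(r\omega)^2}}.$$
Thus $\operatorname{Re}\gamma\le\sqrt{|\omega|/r}$. If $K<\infty$, Assumption 1 also gives $\operatorname{Re}\gamma\ge(1-o(1))\mu(\omega)/\sqrt r$. Across the strip, $\gamma$ changes by $O(1)$. In the sector, $\gamma\sim\sqrt{2s/r}$. In all cases $\operatorname{Re}\gamma\asymp|Z|^{-1}\asymp\kappa$, and $\kappa$ is large.

Since $Z_y/Z=O(1)$, the variables $P_\pm=v\pm u/Z$ satisfy
$$P_\pm'=\pm\gamma P_\pm+O(|P_+|+|P_-|)+O(\kappa|f|).\tag{10}$$
The boundary conditions are $P_+(0)+P_-(0)=2d$ and $P_+(L)=P_-(L)$.

We integrate $P_-$ from $0$ and $P_+$ from $L$. If $W=1$, or if $W$ is as in (b), the weighted kernels are at most $e^{-c\kappa|y-y'|}$. Hence $n=\|WP_+\|_{L^\infty}+\|WP_-\|_{L^\infty}$ obeys
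$$n\le CW(0)|d|+Cn/\kappa+C\min\{\|Wf\|_{L^\infty},\ \kappa^{1/2}\|Wf\|_{L^2}\}.$$
This proves (b) and uniqueness. Existence and holomorphy follow, since the problem is a linear two-point boundary value problem.

For $f=0$, the same integration gives $P_+(0)=O(|d|/\kappa)$. As $u(0)=Z(0)(P_+(0)-d)$, we get $S=Z(0)+O(\kappa^{-2})$. Together with $Z(0)=\sqrt{2/s}+O(\varepsilon)$, this proves (9).

For (c), we integrate both equations (10) from $0$. The weighted kernels are then at most $e^{-c\sqrt{|\omega|}(y-y')}$, and $\kappa\le C\sqrt{|\omega|}$. $\square$

We write $Sd$ for the multiplier $S(i\omega)$ applied to a signal $d$.

### D. Feedforward Control and Its Converse

**Lemma 6.** *Let $\theta>1$ and $K=\infty$. Let $w_0=(u_0,v_0)$ and $d$ be functions of $t$ with $\|w_0\|_{\theta b}+\|d\|_0=o(1)$.*

*(a) There is a solution $\tilde w$ of $\mathcal L\tilde w=N(\tilde w)$ with $\tilde w(t,0)=w_0(t)$ and $\|\tilde w\|_0\le C\|w_0\|_{\theta b}$. It is the only solution with these outlet data, and $\tilde w(t,\cdot)$ depends only on $w_0$ on $[t-\varepsilon L,t+\varepsilon L]$.*

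*(b) For the control $U=R+\tilde u(\cdot,L)$ and the demand $d$, system (1) has an admissible solution with*
$$u(\cdot,0)=u_0-S(d-v_0)+O\big((\|w_0\|_{\theta b}+\|d\|_0)\|d-v_0\|_0\big).\tag{11}$$
*It is a flow if $w_0$ and $d$ vanish for $t\le\frac12$.*

**Proof.** Apply Lemma 5(c) with a parameter in $(1,\theta)$. The remaining margin absorbs the factor $(1+|\omega|)^{1/2}$. By (5) and (6), the contraction principle gives $\tilde w$. Uniqueness and the domain of dependence follow from Gronwall's inequality in $y$ along characteristics.

For (b), set $w=\tilde w+w'$ and solve
$$\mathcal Lw'=N(\tilde w+w')-N(\tilde w),\qquad v'(\cdot,0)=d-v_0,\qquad u'(\cdot,L)=0$$
by contraction, using Lemma 5(b) with $a=0$. Then $\|w'\|_0\le C\|d-v_0\|_0$, and (5) gives (11). The last claim follows from Lemma 4. $\square$

The next result is a converse. Every admissible control that keeps the error small affects the outlet only through a signal with rapidly decaying spectrum.

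**Proposition 1.** *Fix $0<b'<b$ and $K<\infty$. Let $w$ be an admissible solution of (1) with $|w(t,0)|\le C\eta$ for $t\ge T$, so that $\delta:=\sup_{\tau\ge T+2}|w|_\tau=o(1)$ by Lemma 3. Let $d^\flat$ equal $v(\cdot,0)$ on $[T,\infty)$ and satisfy $\|d^\flat\|_0\le C\eta$. Then*
$$u(\cdot,0)=u_c-Sd^\flat+e_1+e_2,\tag{12}$$
*with the following properties.*

*(i) $\|u_c\|_{b'}\le C\delta^{1/8}$, and $u_c(t)$ depends only on $T$ and on $w$ up to time $t$.*

*(ii) $|e_1|\le o(\eta)$ and $|e_1(t)-e_1(t')|\le o(\eta)(|t-t'|^{1/2}+\varepsilon)$. The same bounds hold for $Sd^\flat$ with $C\eta$ in place of $o(\eta)$. Both functions vanish on any half-line $(-\infty,t_0]$ on which $d^\flat$ vanishes.*

*(iii) $e_2$ is bounded, and $\|e_2\|_{L^2(\tau,\tau+1)}\le C\eta^2$ for $\tau\ge T+\Lambda^2$.*

**Proof.** Choose $Y<Y'<L$ and $\theta<1$ with $\theta b(Y)=b'$. Let $0\le\zeta\le1$ be a smooth cutoff equal to $1$ on $[0,Y]$ and to $0$ on $[Y',L]$. Then $\zeta w$ is admissible and solves (2) with
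$$f=\zeta N(w)-N(\zeta w)-\zeta'\,(v,u).$$
This source is supported in $[Y,Y']$. It is a Lipschitz function of $w$ that vanishes at $w=0$.

Let $\tilde f(t)$ be the average of $\chi(\cdot-T-2)f$ over $[t-\eta^2,t]$. Since $e^{-c/\varepsilon}\le\eta^2$, Lemma 2 gives
$$|\tilde f|_\tau\le C\delta,\qquad |\tilde f_t|_\tau\le C,\qquad |\tilde f-f|_\tau\le C\eta^2,$$
the last for $\tau\ge T+4$. By the Cauchy–Schwarz inequality and interpolation,
$$\int(1+|\omega|)^{1/4}\|V\tilde f(\tau,\omega)\|_{L^2_y}\,d\omega\le C\|g_\tau\tilde f\|_{H^{7/8}_tL^2_y}\le C\delta^{1/8}.$$

Take $a=\theta(b(Y)-b(y))_+$, which vanishes on the support of $\tilde f$. By Lemma 5(b), (5), and (6), contraction gives a solution $w^0$ of (2) with source $\tilde f$, boundary data $v^0(\cdot,0)=u^0(\cdot,L)=0$, and $\|w^0\|_a\le C\delta^{1/8}$. Set $u_c=u^0(\cdot,0)$. The source $\tilde f$ depends causally on $w$, so Lemma 4 completes (i).

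Next solve the same problem in $\|\cdot\|_0$ with outlet flux variation $d^\flat$, and call the solution $w^1$. Let $w^\flat$ solve $\mathcal Lw^\flat=0$ with the boundary data of $w^1$. By (5), $\|w^1-w^0\|_0\le C\eta$. Consequently both $N(w^1)-N(w^0)$ and $w^1-w^0-w^\flat$ have norm $o(\eta)$. Set $e_1=(u^1-u^0-u^\flat)(\cdot,0)$. Lemmas 1 and 4 give (ii).

Finally, $e_2=(u-u^1)(\cdot,0)$. By Lemma 3, we may apply Lemma 4 to $\zeta w$ and $w^1$ from time $T+4$. This gives (iii). $\square$

## IV. Regulation of Outlet Density

### A. When the outlet flow is periodic and the inlet pressure is unconstrained

Let $\Theta(x)=\sum_{k\ne0}\Theta_ke^{ikx}$ be a fixed real $C^1$ waveform, and fix $\xi>0$. We consider the demand
$$d(t)=\eta\,\chi(t)\,\Theta(\Omega t),\qquad \Omega=\xi\Lambda^2.\tag{13}$$
Periodic finite-dimensional signal generators, as in [1], correspond to trigonometric polynomials $\Theta$. The half-order integral of $\Theta$ is $\Theta_{1/2}(x)=\sum_{k\neq0}(ik)^{-1/2}\Theta_ke^{ikx}$.

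We will apply Proposition 1 with $d^\flat=\eta\Theta(\Omega t)$. By (9),
$$Sd^\flat=\eta\sqrt{2/\Omega}\;\Theta_{1/2}(\Omega t)+o(\eta/\Lambda).\tag{14}$$
For each fixed $k\ne0$, we also have
$$\limsup_{\tau\to\infty}|V(e_1+e_2)(\tau,k\Omega)|=o(\eta/\Lambda).\tag{15}$$
For $e_1$, this follows from (ii) by shifting the integration variable by $\pi/(k\Omega)$. For $e_2$, it follows from (iii).

**Theorem 1.** *Let Assumption 1 hold, let $\Theta$ be a trigonometric polynomial of degree $n\ge1$, and let the demand be (13).*

*(a) If $n\xi b^2<1$, there is a flow with $\rho(t,0)=1$ for all $t$ and $\sup|w|=o(1)$.*

*(b) If $n\xi b^2>1$ and $m_0<1$ is fixed, then no flow with Mach number $\varepsilon|q|/\rho\le m_0$ satisfies $\rho(t,0)\to1$ as $t\to\infty$. Admissibility is not assumed.*

**Proof.** For (a), choose $\theta>1$ with $\theta b\sqrt{n\xi}<1$. Then $\|d\|_{\theta b}\le C\eta e^{\theta b\sqrt{n\Omega}}\to0$, and Lemma 6 applies with $w_0=(0,d)$.

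For (b), suppose that such a flow exists. The proof has five parts.

*I) Reduction to a periodic solution.* Put $z=q/\rho$, $F=\rho z|z|$, and $A_\pm=\rho\pm\varepsilon q$. Then $(\varepsilon\partial_t\mp\partial_y)A_\pm=\mp F$. The equations for $\log A_\pm$ have right-hand sides $\mp z|z|/(1\pm\varepsilon z)$. For fixed $\varepsilon$, the Mach bound makes these Lipschitz functions of $\log A_+-\log A_-$.

By Gronwall's inequality in $y$, the translates of the flow by multiples of $\Pi=2\pi/\Omega$ converge. The limit is a $\Pi$-periodic solution with the same Mach bound and with outlet data $w(t,0)=(0,\eta\Theta(\Omega t))$. We work with this solution.

Let $\langle\cdot\rangle$ denote the mean over a period, and let a prime on a mean denote $d/dy$. For every $C^1$ function $\Phi$, integration along characteristics gives
$$\langle\Phi(A_\pm)\rangle'=\langle\Phi'(A_\pm)F\rangle.\tag{16}$$
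In particular, $\langle q\rangle=1$. Let $\tilde\rho=\rho-\langle\rho\rangle$, and let $M$ be the time primitive of $v$ with mean zero. Then $M_y=\tilde\rho$ and
$$\langle\tilde\rho M\rangle'=\langle\tilde\rho^2\rangle-\varepsilon^2\langle v^2\rangle+\langle MF\rangle.\tag{17}$$

*II) Logarithmic moments.* We claim that, for every $Y<L$ and integer $k\ge0$,
$$\sup_{y\le Y}\langle|\log\rho|^k\rangle+\int_0^Y\langle|z|^3\rangle\,dy\le C.\tag{18}$$
Let $p_0=1$ and $p_k(x)=(k^2+x^2)^{k/2}$, so that $|p_k'|\le p_k/2$. Let $H_k$ be a primitive of $p_k$, and set
$$I_k=\varepsilon^{-1}\langle H_k(\log A_+)-H_k(\log A_-)\rangle.$$
We have $(p_ke^{-x})'\le-\frac12p_ke^{-x}$. Thus (16) and the Mach bound give
$$-I_k'\ge c\langle p_k(\log\rho)|z|^3\rangle,\qquad |I_k|\le C\langle p_k(\log\rho)|z|\rangle.$$
Let $Y<Y'<L$. We multiply the first inequality by the cube of a cutoff equal to $1$ on $[0,Y]$ and to $0$ beyond $Y'$. Integration by parts and Young's inequality yield
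$$\int_0^Y\langle p_k(\log\rho)|z|^3\rangle\le C+C\int_0^{Y'}\langle p_k(\log\rho)\rangle.$$
Also, (16) gives $|\langle p_{k+1}(\log A_+)\rangle'|\le C\langle p_k(\log\rho)(1+|z|^3)\rangle$. Induction on $k$ proves (18).

*III) A bound on the energy flux.* Let $J=\langle\rho q\rangle$ and $X=\langle\rho^2+\varepsilon^2q^2\rangle$. We show that $J(Y)\le C$ for each $Y<L$. By (16) and Hölder's inequality,
$$J(0)=1,\quad J'=\langle\rho^2|z|^3\rangle,\quad X'\le2(J')^{2/3}X^{1/3},\quad J\le(J')^{1/3}\langle\rho^2\rangle^{2/3}.\tag{19}$$
Integrating the third relation gives $X\le CJ$.

Fix $Y'\in(Y,L)$, and let $Y\le y<y+\delta\le Y'$ with $J(y)\ge3$. Put $J_1=J(y+\delta)$ and $\varsigma=(\log J_1)^{-27}$. Splitting at $\rho=J_1^{1/4}$ and using (18), we find $\langle\rho\rangle\le C\varsigma J_1^{1/2}$ on $[0,y+\delta]$. Moreover,
$$\sup_t|M|\le2\langle|q|\rangle\le2(J')^{1/3}\langle\rho\rangle^{1/3},\qquad \langle|F|\rangle\le(J')^{1/2}\langle|z|\rangle^{1/2}.$$
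Hence, by (18), on that interval
$$\int\sup_t|M|^3\le C\varsigma J_1^{3/2},\qquad \int\langle|F|\rangle^{3/2}\le CJ_1^{3/4}.$$
Let $\zeta$ be a cutoff supported in $(y,y+\delta)$ and equal to $1$ on its middle third. We test (17) with $\zeta^2$ and use
$$\langle\tilde\rho^2\rangle-\varepsilon^2\langle v^2\rangle\ge(1-m_0^2)\langle\rho^2\rangle-\langle\rho\rangle^2.$$
The result is $\int\zeta^2\langle\rho^2\rangle\le C\delta^{-2}\varsigma^{1/3}J_1$. Integrating the last relation in (19) over the middle third now gives
$$J(y)\le C\delta^{-7/3}(\log J_1)^{-6}J_1.$$
If $J(y)$ is large and $\delta=(\log J(y))^{-2}$, it follows that $J(y+\delta)\ge2J(y)$. Starting from $Y$, these steps have total length at most $C/\log J(Y)$. A large $J(Y)$ would therefore make $J$ unbounded before $Y'$, which contradicts continuity. Thus $J(Y)\le C$.

*IV) Exponential decay of the oscillation.* Put $e=z-1/r$, so that $v=\rho e+u/r$, and define
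$$\mathcal K=\frac1{2\varepsilon}\Big\langle\frac{A_+^2}{r+\varepsilon}-\frac{A_-^2}{r-\varepsilon}\Big\rangle-1=\frac{\langle2ruv-u^2-\varepsilon^2v^2\rangle}{r^2-\varepsilon^2}.$$
By (16) and $r'=1/r$,
$$\mathcal K'=\frac{2r}{r^2-\varepsilon^2}\Big\langle\rho^2e\Big(z|z|-\frac1{r^2}+\frac{\varepsilon^2e}{r(r^2-\varepsilon^2)}\Big)\Big\rangle\ge c\langle\rho^2e^2\rangle.$$
We have $2ruv-u^2=u^2+2ru\rho e$ and $\langle uv\rangle=\langle\tilde\rho v\rangle=J-\langle\rho\rangle$. Therefore
$$\langle|w|^2\rangle\le C(\mathcal K_++\mathcal K'),\qquad \mathcal K_+\le C\langle\tilde\rho v\rangle_+\le CJ.\tag{20}$$

Define $y_c<L$ by $b(y_c)\sqrt{n\xi}=1$, and let $Y=(y_c+L)/2$. We claim that $\mathcal K(y_c)\le C\eta^{2\alpha}$ for some fixed $\alpha\in(0,1)$. We may assume $\mathcal K(y_c)>0$.

Divide $[y_c,Y]$ into cells of length $l=K_1\sqrt\Pi$, with $K_1$ a large constant, and discard any remainder. Let $\|\cdot\|_p$ now denote the normalized $L^p$ norm over a period and a cell. By (18), at least half of the cells satisfy $\|e\|_3\le C$, with $C$ independent of $K_1$.

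Take such a cell $[y,y+l]$ and put $B^2=\mathcal K(y+l)/l$. By (20), $\|\rho e\|_2+\|w\|_2\le CB$. Hence $\|M\|_2\le C\Pi B$. Since $|F-1/r|\le C|u|+C\rho|e|(1+|e|)$, we also have $\|F-1/r\|_{6/5}\le CB$.

Let $\zeta$ be a cutoff for the cell as in part III, and write $\|\zeta\tilde\rho\|_2=xB$. The Gagliardo–Nirenberg inequality on the rescaled cell gives
$$\|\zeta M\|_6\le CB\,\Pi^{1/3}(\Pi+lx)^{2/3}.$$
We test (17) with $\zeta^2$, replacing $F$ by $F-1/r$ because $\langle M\rangle=0$. This gives
$$x^2\le C\big(x\Pi/l+\varepsilon^2+\Pi+\Pi^{1/3}(lx)^{2/3}\big).$$
Since $\varepsilon^2\le\Pi$, we obtain $x\le ClK_1^{-1/2}$. Averaging (20) over the middle third then yields
$$\mathcal K(y)\le CxB^2\le CK_1^{-1/2}\mathcal K(y+l).$$
For large $K_1$, the nondecreasing function $\mathcal K$ thus doubles on at least $c\Lambda$ cells. Part III and (20) give $\mathcal K(Y)\le C$, so the claim follows. As $\mathcal K(0)=O(\eta^2)$, (20) implies
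$$\int_0^{y_c}\langle|w|^2\rangle\,dy\le C\eta^{2\alpha}.\tag{21}$$

*V) The contradiction.* Choose $y_1<y_c$ and $b'<b(y_1)$ with $b'\sqrt{n\xi}>1-\alpha/8$. On the shorter pipe $[0,y_1]$, the demand lies below the cutoff. By Lemma 6(a), our solution is uniformly small there, and hence admissible.

Apply Proposition 1 on this pipe with $K=n\xi$. By (21) and (7),
$$|Vu_c(\tau,n\Omega)|\le C\eta^{\alpha/8+b'\sqrt{n\xi}}=o(\eta/\Lambda).$$
By (14), $|V(Sd^\flat)(\tau,n\Omega)|\ge c\eta/\Lambda$. Together with (12) and (15), this contradicts $u(\cdot,0)=0$. $\square$

### B. When the outlet flow is periodic and the flow stays in the envelope

Let $E_m(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree at most $m$.

**Theorem 2.** *Let Assumption 1 hold and let the demand be (13). Suppose that $m\xi b^2<1<(m+1)\xi b^2$ for an integer $m\ge0$. Then the infimum of the ultimate error over all admissible flows is*
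$$\eta\sqrt{2/\Omega}\,\big(E_m(\Theta_{1/2})+o(1)\big).$$

**Proof.** *I) A control attaining the bound.* Let $p$ be the best approximation of $\Theta_{1/2}$ of degree at most $m$. In Lemma 6, take
$$u_0=\eta\sqrt{2/\Omega}\,\chi(t)p(\Omega t),\qquad v_0=0.$$
For $\theta$ close to $1$, we have $\|w_0\|_{\theta b}\le\eta^c$, while $\|d\|_0\le C\eta$. The remainder in (11) is therefore $O(\eta^{1+c})$.

Let $|\omega_0|\ge\Omega$. By (9), the multiplier $\mathsf m=S-\sqrt{2/(i\omega_0)}$ has
$$\mathsf m^*(\omega)\le C(1+|\omega-\omega_0|)/|\omega_0|+C\varepsilon.$$
By (6), it maps $\chi e^{i\omega_0t}$ to a function of size $O(1/\Omega+\varepsilon)$. Summing over the harmonics of $\Theta$, we obtain
$$u(t,0)=\eta\sqrt{2/\Omega}\,\chi(t)(p-\Theta_{1/2})(\Omega t)+o(\eta/\Lambda).$$

*II) The lower bound.* We may assume that the ultimate error $E$ is less than $\eta$. Apply Proposition 1 with $K=(m+1)\xi$ and $b'\sqrt K>1$.

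Let $\Phi$ be a fixed real trigonometric polynomial with $\langle|\Phi|\rangle\le1$ and no harmonics of order at most $m$. We integrate (12) against $g_\tau(t)\Phi(\Omega t)$ and let $\tau\to\infty$. By (7) and (15), the terms $u_c,e_1,e_2$ contribute $o(\eta/\Lambda)$. Averaging over the fast period in (14) gives
$$E\ge\eta\sqrt{2/\Omega}\,\big(\langle\Phi\,\Theta_{1/2}\rangle-o(1)\big).$$
By the Hahn–Banach theorem, $E_m(\Theta_{1/2})$ is attained by a measure of total variation at most one that annihilates these low harmonics. Its Fejér means are allowed choices of $\Phi$, which completes the proof. $\square$

**Remark 1.** For a sinusoid above the cutoff, $m=0$ and $p=0$. The control of part I is then the constant $U=R$.

### C. When the outlet flow is uncertain

**Assumption 2.** *The demand belongs to the class $\mathcal D$ of Lipschitz functions that vanish for $t\le1$ and satisfy $|d|\le\eta$ and $|d'|\le\eta/\vartheta$. The ramp time $\vartheta$ satisfies $\vartheta\ge\varepsilon$, $\Lambda\vartheta\to0$, and $\log(1/\vartheta)=o(\Lambda)$.*

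For example, $\vartheta=\max(\varepsilon,\Lambda^{-p})$ is allowed for every $p>1$.

A *controller with notice $h$* is any map $d\mapsto U$ that produces an admissible flow for each $d\in\mathcal D$, with $U(t)$ depending only on $d$ up to time $t+h$. Let $E^*(h)$ be the infimum, over these controllers, of the supremum over $\mathcal D$ of the ultimate error.

Causal feedback corresponds to $h=0$. A controller with $h=-2\varepsilon L$ can be implemented from inlet measurements alone, because integration in $y$ recovers $d(t-\varepsilon L)$ from the inlet data up to time $t$. In both cases $\Lambda h\to0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $\Lambda h\to\nu\in[0,\infty)$. With $\nu_*=2b^2/\pi$,*
$$\lim\frac{\sqrt\Lambda}{\eta}E^*(h)=\sqrt{\frac8\pi(\nu_*-\nu)_+}.$$
*In particular, for $\nu=0$,*
$$E^*(h)\sim\frac{8(R^{3/2}-1)}{3\pi}\,\frac{\eta}{\sqrt{\log(1/\eta)}}.$$

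**Proof.** Parts I and II prove the lower bound, and parts III and IV prove the upper bound.

*I) Two demands with a common past.* Suppose that, along a subsequence, a controller has worst-case ultimate error less than $E=A\eta/\sqrt\Lambda$.

We claim that there are a time $T$ and a demand $d_0\in\mathcal D$ vanishing on $[T,\infty)$ with the following property: every compactly supported $d\in\mathcal D$ that equals $d_0$ up to time $T$ gives $|u(t,0)|\le E$ for all $t\ge T$. Otherwise, start from $d_0=0$ and $T=2$. Alter the demand after $T$ so that the error exceeds $E$ at some $t'\ge T$. Move $T$ beyond both $t'+|h|+1$ and the new support, and repeat. The limiting demand lies in $\mathcal D$ and has ultimate error at least $E$, a contradiction.

Fix $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi\le1$. Put $t_1=T+\Lambda^2$ and
$$d^\flat(t)=\eta\,\psi\big(\Lambda(t-t_1-h_+)\big).$$
Then $d_0\pm d^\flat\in\mathcal D$ and $\|d^\flat\|_0\le C\eta$. The two resulting flows $w^\pm$ agree up to time $t_1$. Apply Proposition 1 to each, with $\pm d^\flat$, and set
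$$\Delta(t)=(u_c^+-u_c^-)(t_1+t),\qquad G(x)=\eta^{-1}\sqrt\Lambda\,\Delta(x/\Lambda).$$
Both functions vanish on the negative half-line. By (12), (ii), and (iii), $G$ is bounded in $L^2(e^{-x}dx)$, and the similarly rescaled $e_1^\pm,e_2^\pm$ tend to zero in that space. We pass to a weak limit $G_\infty$.

*II) The controlled signal is delayed.* Hats denote Laplace transforms. The function $\phi(t)=\chi(t+2)e^{-t}$ satisfies $|V\phi(\tau,\omega)|\le C(1+|\tau|)^{-2}e^{-c|\omega|^{2/3}}$. By (i),
$$|\hat\Delta(1+i\omega)|=\frac1{2\pi}\Big|\iint V\phi(\tau,\omega-\omega')V\Delta(\tau,\omega')\,d\omega'd\tau\Big|\le Ce^{-b'\mu(\omega)}.$$
For a bounded holomorphic function in a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values. Since $|\mu(\omega)-\mu(\omega')|\le|\omega-\omega'|^{1/2}$, this gives
$$\log|\hat\Delta(\Lambda+i\omega)|\le-b'\mu(\omega)+C\sqrt\Lambda.$$
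Now $\hat G(z)=\eta^{-1}\Lambda^{3/2}\hat\Delta(\Lambda z)$, and $|\hat G|\le C$ for $\operatorname{Re}z\ge1$. With $B_0(x)=b'\min(|x|,K)^{1/2}-1$, we therefore have
$$\log|\hat G(1+i\Lambda x)|\le C-\big(\Lambda B_0(x)-C\sqrt\Lambda\big)_+.$$
A second use of the Poisson inequality, followed by Fatou's lemma, yields
$$|\hat G_\infty(1+z)|\le Ce^{-\nu'\operatorname{Re}z},\qquad \nu':=\frac1\pi\int_{\mathbb R}\frac{B_0(x)_+}{x^2}\,dx,$$
for $\operatorname{Re}z>0$. By the Paley–Wiener theorem, $G_\infty=0$ on $(0,\nu')$.

The linear solution with outlet data $d^\flat$ is bounded and vanishes before $t_1$, so its Laplace transform solves (8). By (9), the transform of $\eta^{-1}\sqrt\Lambda\,(Sd^\flat)(t_1+x/\Lambda)$ tends to $\sqrt{2/z}\,e^{-\nu z}\hat\psi(z)$ for real $z\ge1$. We subtract the two identities (12) and take weak limits. For $\nu<x<\nu'$, this gives
$$\int_0^{x-\nu}\sqrt{\frac2{\pi x'}}\,\psi(x-\nu-x')\,dx'\le A.$$
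Let $\psi\uparrow1$, $x\uparrow\nu'$, $K\to\infty$, and $b'\uparrow b$. Since
$$\frac2\pi\int_{b^{-2}}^\infty\frac{b\sqrt x-1}{x^2}\,dx=\nu_*,\tag{22}$$
we conclude that $A\ge\sqrt{8(\nu_*-\nu)_+/\pi}$.

*III) Design of the controller.* Fix $\nu_1>\max(\nu,\nu_*)$. By (22), there are $\theta>1$, $\alpha\in(0,1)$, and a smooth even function $B\ge0$ such that
$$B(x)\ge\theta b\sqrt{|x|}-1+\alpha,\qquad \frac1\pi\int_{\mathbb R}\frac{B(x)}{x^2}\,dx=\nu_1.$$
We can take $B$ to vanish near $0$ and to equal a multiple of $\sqrt{|x|}$ for large $|x|$. For $\operatorname{Re}z>0$, define
$$H(z)=\frac1\pi\int_{\mathbb R}\frac{zB(x)}{z^2+x^2}\,dx.$$
Then $\operatorname{Re}H\ge0$, and $H$ extends smoothly to the imaginary axis with $\operatorname{Re}H(ix)=B(x)$. It is holomorphic near $0$, where $H(z)=\nu_1z+O(z^3)$. It differs from a multiple of $\sqrt z$ by a function holomorphic at infinity. Thus $H'$ and $H''$ are bounded on the axis.

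The kernel of $S_0$ is $k_0(t)=\sqrt{2/(\pi t)}\,e^{-t}$ for $t>0$. Put
$$t_d=\frac{\nu_1}\Lambda-h+\varepsilon L,\qquad k(t)=k_0(t+t_d)\mathbf 1_{t>0},\qquad \Psi(s)=e^{-\Lambda H(s/\Lambda^2)+(h-\varepsilon L)s}.$$
Note that $\Lambda t_d\to\nu_1-\nu>0$. We use the control of Lemma 6 with
$$u_0=\Psi(\hat k-S_0)d,\qquad v_0=\Psi d.$$
The function $e^{-\Lambda H(s/\Lambda^2)}$ is bounded in the right half-plane, so its kernel is causal. Hence $w_0(t)$ uses $d$ only up to $t+h-\varepsilon L$, and the controller has notice $h$.

We have $\|d\|_0\le C\eta/\vartheta=\eta^{1-o(1)}$ and $|\Psi(i\omega)|\le\min(1,\eta^{\alpha-1}e^{-\theta b\sqrt{|\omega|}})$. The first two derivatives of $\Psi$ are $O(|\Psi|)$. By (6), $\|w_0\|_{\theta b}\le\eta^{\alpha-o(1)}$ and $\|v_0\|_0\le\eta^{1-o(1)}$. Lemma 6 therefore gives an admissible flow with
$$u(\cdot,0)=\big[(e^{-t_ds}\hat k-S_0)+(\Psi-e^{-t_ds})\hat k-(S-S_0)(1-\Psi)\big]d+O(\eta^{1+\alpha/2}).\tag{23}$$

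*IV) The error of the controller.* The first multiplier in (23) has kernel $-k_0\mathbf 1_{(0,t_d)}$. It contributes at most $\eta\sqrt{8t_d/\pi}$. For the other two, we use Carlson's inequality: the kernel of $\mathsf m$ has $L^1$ norm at most $C\|\mathsf m\|_{L^2}^{1/2}\|\mathsf m'\|_{L^2}^{1/2}$.

Write $\Psi(i\Lambda x)=e^{-i\Lambda t_dx}\Psi_1(x)$. Then
$$|\Psi_1|\le1,\qquad \Psi_1(0)=1,\qquad |\Psi_1'(x)|\le C\min(1,x^2/\Lambda^2).$$
Let $k_1(t)=\Lambda^{-1/2}k(t/\Lambda)$. Both $k_1$ and $(tk_1)'$ have uniformly bounded variation, so $|\hat k_1(ix)|\le C/|x|$ and $|\hat k_1'(ix)|\le C/x^2$. By dominated convergence, $(\Psi_1-1)\hat k_1(i\,\cdot)\to0$ in $H^1(\mathbb R)$. After rescaling, the second multiplier in (23) has a kernel of $L^1$ norm $o(\Lambda^{-1/2})$.

For the third multiplier, we have $|1-\Psi(i\omega)|\le C\min(1,|\omega|/\Lambda)$ and $|\Psi'|\le C/\Lambda$. By (9) and Cauchy's estimate in $\Sigma$,
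$$|(S-S_0)^{(j)}(i\omega)|\le C(1+|\omega|)^{-1-j},\qquad j=0,1,\quad |\omega|\le4/\varepsilon.$$
Cover $|\omega|\le1/\varepsilon$ by a smooth dyadic partition. The piece at $1+|\omega|\asymp2^j$ has kernel norm at most $C/\Lambda$ if $2^j\le\Lambda$, and at most $C(2^j\Lambda)^{-1/2}$ otherwise. The sum is $O(\Lambda^{-1}\log\Lambda)$.

The remaining piece is supported in $|\omega|\ge1/\varepsilon$. It is $O(\varepsilon)$, together with its first two derivatives. By (6) and (7), it contributes at most
$$C\varepsilon^{3/2}\eta/\vartheta\le C\eta\sqrt\varepsilon=o(\eta/\sqrt\Lambda).$$
Altogether, uniformly over $\mathcal D$,
$$\sup_t|u(t,0)|\le\Big(\sqrt{8(\nu_1-\nu)/\pi}+o(1)\Big)\frac{\eta}{\sqrt\Lambda}.$$
Letting $\nu_1\downarrow\max(\nu,\nu_*)$ completes the proof. $\square$

**Remark 2.** The time $\nu_*/\Lambda$ acts as a dead time, and it is much longer than the acoustic travel time $\varepsilon L$. Neither a wider envelope nor a sensor at the outlet changes the leading error. Advance notice does.

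## V. Numerical Illustration

We evaluate the leading terms for the data of [1]: $\lambda=0.011$, $\sigma=378$ m/s, $D=0.5$ m, $\varphi_{\rm L}=289$ kg/m²/s, inlet density $46$ kg/m³, and $\eta=0.6/(2\pi)$.

| Pipe length | Acoustic travel time | Dead time $2b^2/(\pi\Lambda)$ | Cutoff period $2\pi b^2/\Lambda^2$ |
|---|---|---|---|
| 25 km | 1.1 min | 1.4 min | 6 min |
| 100 km | 4.4 min | 27 min | 1.9 h |

The six-hour load on the 25 km pipe simulated in [1] lies far below the cutoff frequency. These figures indicate scales only, because we have proved no rate of convergence and $\Lambda$ is about $2.3$ here.

## VI. Conclusions

For a single pipe in the limit of Assumption 1, we found the frequency above which a periodic demand cannot be compensated by any uniformly subsonic flow. Within any fixed envelope of forward flows, we computed the smallest outlet error for periodic and for uncertain ramp-limited demands, and we constructed controls that approach it. Convergence rates, the behavior exactly at the cutoff, the removal of the envelope from Theorems 2 and 3, and the extension to networks remain open.
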